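# Optimal design for additive nonparametric models as a transport problem

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Additive model; conditional heteroscedasticity; optimal design; optimal transport; Pinsker constant; sequential design.

*MSC 2020:* Primary 62L05; secondary 62G08, 62K05, 49Q22.

*Abstract:* When one curve is estimated from a controlled experiment with variance function $W$, the optimal design density is proportional to $\sqrt W$. We determine what replaces this rule when the experiment has several inputs, each contributing its own curve to an additive model. For continuous positive $W$, the optimal design solves an unbalanced transport problem with cost $W$. It has no density if $W$ is twice continuously differentiable with a nonzero mixed derivative almost everywhere, and sampling from it exactly can make consistent estimation impossible. Its value nevertheless gives the sharp minimax constant over all sequential designs and estimators, and two batches attain this constant without knowledge of $W$. We prove this for periodic Sobolev classes of known smoothness and radius. The result covers the mean under normal errors and quantiles under asymmetric Laplace errors, and holds locally for normal variance functions and logistic models. In an explicitly solved example, the square-root rule is worse than the uniform design, and both are worse than the optimum by a factor exponential in the number of inputs.

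## 1. INTRODUCTION

An experimenter often controls several inputs and wants to learn the effect of each. In run $i$, an input $X_i\in D=[0,1]^d$ is fed to an unknown model M and an output $Y_i$ is recorded. Let $m(x)$ be a feature of the output distribution at $x$, such as its mean or a quantile. A standard way to keep the problem tractable (Stone, 1985) is to assume that

$$m(x)=\theta_0+\mu_1(x_1)+\cdots+\mu_d(x_d).\tag{1}$$

Every run then carries information about all $d$ curves, and one design must serve them all.

For a single curve the design problem is well understood. Early contributions include Müller (1984), Golubev (1992) and Cheng, Hall, & Titterington (1998). Efromovich (2008) treated sequential design for heteroscedastic mean regression by Fourier methods. Zhao & Yao (2012) showed that, for a wide range of targets, the optimal density is proportional to the square root of a variance function $W$. They also quantified the loss of the uniform design and proposed a batch-sequential procedure. In their varying coefficient and semiparametric models all curves share one design variable, and the additional components leave the optimal design unchanged. This raises the question of what happens when each curve has its own design variable.

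Sharp results for additive models concern a given design density. Horowitz, Klemelä, & Mammen (2006) showed that each component can be estimated as well as if the others were known. Efromovich (2013), the work closest to ours, allowed the variance $W$ to depend on all covariates. For a design density $f$ bounded away from zero and infinity, he showed that the minimax constant for component $j$ is governed by

$$\int_0^1\frac{\mathrm dx_j}{\int f(x)W(x)^{-1}\,\mathrm dx_{-j}},\tag{2}$$

where $x_{-j}$ denotes the other coordinates. The parametric theory of additive models centres on product designs; see Schwabe (1996) and, for a heteroscedastic case, Rosa (2019). To our knowledge, the best joint design for the curves in (1) has not been determined.

We show that, for continuous positive $W$, the role of $\int\sqrt W$ passes to

$$S=\max\Big\{\sum_{j=1}^d\int_0^1s_j(t)\,\mathrm dt:\ \ s_j\ge0\text{ continuous},\ \ \sum_{j=1}^ds_j^2(x_j)\le W(x)\text{ on }D\Big\}.\tag{3}$$

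Optimal designs use only inputs at which the constraint is tight. Every level of every factor must still be visited, but it should be paired with levels of the other factors that keep the noise low. The resulting design may be so degenerate that the curves cannot be separated. Under the assumptions of Section 2.3, its nominal risk is nevertheless attained asymptotically with two batches, and no sequential design does better.

Section 2 presents the optimal design, the loss of the usual designs and the sequential procedure. Section 3 gives applications, and Section 4 a numerical comparison. Proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1. Optimal Design

Throughout, $W$ is continuous and positive on $D$, and $d$ is fixed as the sample size $n$ grows. A *design measure* is a probability measure $\xi$ on $D$. Define its precision measure by $\mathrm d\gamma=\mathrm d\xi/W$. Let $\gamma_j$ be the $j$th marginal of $\gamma$, and let $g_j$ be the density of the absolutely continuous part of $\gamma_j$. Summing (2) over $j$ suggests the criterion

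$$V(\xi)=\sum_{j=1}^d\int_0^1\frac{\mathrm dt}{g_j(t)}\in(0,\infty].$$

We call $\xi$ *optimal* if it minimizes $V$. Section 2.3 justifies this criterion.

**Theorem 1.** *Problem (3) has a unique solution $(s_1,\ldots,s_d)$. Optimal design measures exist, and $\min_\xi V(\xi)=S^2$. A design measure is optimal if and only if $g_j=1/(Ss_j)$ almost everywhere for each $j$. Every optimal design measure is carried by the contact set*

$$\Gamma=\Big\{x\in D:\ \sum_js_j^2(x_j)=W(x)\Big\}.$$

For $d=1$ we have $s_1=\sqrt W$, which recovers Theorem 1 of Zhao & Yao (2012). In general, optimizing over the total mass of $\gamma$ gives

$$2S=\min_{\gamma\ge0}\Big\{\int W\,\mathrm d\gamma+\sum_j\int_0^1\frac{\mathrm dt}{g_j(t)}\Big\}.$$

This is a transport problem with cost $W$ and penalized marginals, a multi-marginal version of those studied by Liero, Mielke, & Savaré (2018). The functions $s_j^2$ are its Kantorovich potentials. Familiar exchange arguments (Lorentz, 1953; McCann, Pass, & Warren, 2012) therefore describe the contact set.

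**Theorem 2.** *Let $d\ge2$ and let $W$ be twice continuously differentiable.*

(i) *If at almost every $x$ some mixed derivative $\partial_j\partial_kW(x)$, $j\ne k$, is nonzero, then $\Gamma$ has Lebesgue measure zero. Hence no optimal design density exists.*

(ii) *If $\partial_j\partial_kW<0$ on $D$ for all $j\ne k$, then any two points of $\Gamma$ are ordered coordinatewise. Hence every optimal design lies on a monotone curve.*

### 2.2. Relative Efficiency Loss of Uniform and Square-Root Designs

Let $\beta>1/2$ be the smoothness of the curves and put $\alpha=2\beta/(2\beta+1)$. Following Zhao & Yao (2012), whose exponent $4/5$ corresponds to $\beta=2$, define the relative efficiency loss

$$\mathrm{REL}(\xi)=1-\{S^2/V(\xi)\}^{\alpha}.$$

Write $f_U$ for the uniform density and $f_R=\sqrt W/\int_D\sqrt W$ for the square-root rule.

**Proposition 1.** *Let $W=1+\epsilon\omega$ with $\omega$ continuous. Let $C(\omega)$ be the minimum of $\int\omega\,\mathrm d\pi$ over probability measures $\pi$ on $D$ with uniform marginals. For both $f=f_U$ and $f=f_R$, as $\epsilon\downarrow0$,*

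$$\mathrm{REL}(f)=\alpha\epsilon\Big\{\int_D\omega(x)\,\mathrm dx-C(\omega)\Big\}+O(\epsilon^2).$$

*The term in braces is positive unless $\omega$ is additive.*

With one input, mild heteroscedasticity thus offers a gain of only $O(\epsilon^2)$. With several inputs and any interaction in the variance, the gain is of order $\epsilon$, and the square-root rule captures none of it to that order.

**Example 1.** Let $d=2$ and $W(x)=a+(x_1-x_2)^2$ with $a>0$. The choice $s_1^2=s_2^2=a/2$ is feasible in (3), and the uniform distribution on the diagonal has $V=2a$. Hence $S^2=2a$ and $\Gamma$ is the diagonal. Since $V(f_U)\ge2\sqrt a/\pi$, we have $\mathrm{REL}(f_U)\to1$ as $a\to0$. However, $\cos(2\pi x_1)-\cos(2\pi x_2)$ vanishes on $\Gamma$. An additive mean is therefore not identifiable from inputs drawn from the optimal design.

**Example 2.** Let $d\ge3$ and $W(x)=\exp(x_1+\cdots+x_d)$. Since $eu\le e^u$, the choice $s_j^2(t)=et$ is feasible, and $S^2\ge4ed^2/9$.

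Now choose three inputs at random. Set them equal to the squared coordinates of a uniform point on the unit sphere in $\mathbb R^3$, and set the other inputs to zero. Then $W=e$ in every run. Each coordinate of the point on the sphere is uniform on $[-1,1]$, so $g_j(t)=3/(2ed\sqrt t)$ and $V=4ed^2/9$. This design is therefore optimal, and

$$S^2=4ed^2/9.\tag{4}$$

### 2.3. Batch-Sequential Design

Example 1 shows that it is not obvious whether $S^2$ describes an achievable risk. We now prove that it does.

A *sequential design* chooses each $X_i$ as a possibly randomized function of the earlier inputs and outputs. Given the past and $X_i=x$, the law of $Y_i$ depends only on $x$. The risk is $\mathrm{MISE}=E\|\hat m-m\|^2$, where $\|\cdot\|$ is the norm of $L^2(D)$.

Let $e_k(t)=\exp(2\pi\mathrm ikt)$. For a real additive function $h=\theta_0+\sum_j\sum_{k\neq0}\theta_{jk}e_k(x_j)$, write

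$$\|h\|_\beta^2=\theta_0^2+\sum_j\sum_{k\ne0}|k|^{2\beta}|\theta_{jk}|^2.$$

Fix $Q>0$ and an additive centre $m_0$ with $\|m_0\|_\beta<\infty$, and let

$$\mathcal F(\delta)=\{m_0+h:\ \|h\|_\beta^2\le Q,\ \|h\|_\infty\le\delta\}.$$

The choice $m_0=0$, $\delta=\infty$ gives the additive Sobolev ball. In this normalization, the constant and cut-off frequency of Pinsker (1980) are

$$P=\{(2\beta+1)Q\}^{1-\alpha}\Big(\frac{2\beta}{\beta+1}\Big)^{\alpha},\qquad N(V)=\Big\{\frac{(\beta+1)(2\beta+1)Qn}{2\beta V}\Big\}^{1-\alpha}.$$

The upper bound uses the following condition on a class $\mathcal M$ of models.

**Assumption 1.** For each large $r$ there is a statistic $T_r$ of $r$ outputs at a common input $x$ such that, uniformly over $x\in D$ and over $\mathcal M$,

$$ET_r=m(x)+O(r^{-1}),\qquad r\operatorname{var}(T_r)=W(x)+o(1),\qquad E(T_r-ET_r)^4=O(r^{-2}).$$

The functions $W$ may depend on the model. They are equicontinuous and uniformly bounded away from zero and infinity.

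Fix $\nu$ with $\alpha/2<\nu<\alpha/(1+\alpha)$, and put

$$r=\lceil n^\nu\rceil,\qquad L=\lceil\log n\rceil,\qquad q_1=\lceil n/(rL)\rceil.$$

A *measurement* $Z$ at $x$ is the value of $T_r$ from $r$ new runs at $x$. Partition $[0,1]$ into $L$ equal cells $J_1,\ldots,J_L$, and $D$ into the corresponding cubes $c=(c_1,\ldots,c_d)$. The design is as follows.

(P1) In the first batch, take $\lceil n^{1/4}\rceil$ measurements at the centre of each cube. Let $\hat W_c$ be $r$ times their sample variance, truncated to $[1/L,L]$. Also take two samples of $q_1$ measurements each, at independent uniform inputs.

(P2) Find a probability vector $(p_c)$ that minimizes the convex function

$$\sum_{j=1}^d\sum_{l=1}^L\frac1{L^2G_{jl}},\qquad\text{where }G_{jl}=\sum_{c:\,c_j=l}\frac{p_c}{\hat W_c}.\tag{5}$$

Break ties by least Euclidean norm, and call the minimum $\hat V$.

(P3) In the second batch, take as many measurements as the remaining budget allows, say $q_2$. Draw their inputs independently from the density $\hat f$ that equals $L^dp_c$ on cube $c$.

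The first batch uses $o(n)$ runs, so $rq_2\sim n$.

To define the estimator, let $\mathbb A_0$, $\mathbb A_1$ and $\mathbb A_2$ denote averages over the pairs $(x,Z)$ in the two uniform samples and the second batch, respectively. The pilot $\tilde m$ is the additive function with coefficients $\tilde\theta_0=\mathbb A_0Z$ and $\tilde\theta_{jk}=\mathbb A_0\{Ze_{-k}(x_j)\}$ for $0<|k|\le q_1^{1-\alpha}$. Its other coefficients are zero.

Let $\Pi$ replace a function on $[0,1]$ by its cell averages, and put $u_k=e_k-\Pi e_k$. With $R=Z-\tilde m(x)$ and $w_j(x)=1/(L\hat W_cG_{jc_j})$ on cube $c$, define

$$\hat\theta_0=\tilde\theta_0+\mathbb A_1R,\qquad\hat\theta_{jk}=\tilde\theta_{jk}+\mathbb A_1\{R\,\Pi e_{-k}(x_j)\}+\mathbb A_2\{R\,w_j(x)u_{-k}(x_j)\}.\tag{6}$$

Finally, let $\hat N=N(\hat V)$. Set $\lambda_k=1$ for $|k|\le L$ and $\lambda_k=(1-|k/\hat N|^\beta)_+$ otherwise, and put

$$\hat m(x)=\hat\theta_0+\sum_j\sum_{k\ne0}\lambda_k\hat\theta_{jk}e_k(x_j).$$

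We make three comments on this construction.

First, (6) resolves the difficulty of Example 1. The uniform sample estimates the $dL$ cell averages of the curves, which requires few runs. The second batch estimates only variation within cells. Inputs are independent within a cube, so the curves do not contaminate one another, however few cubes are used.

Second, the weights $w_j$ are a discrete form of those of Efromovich (2013). Grouping outputs to reduce a general problem to mean regression is also a known device; see Brown, Cai, & Zhou (2008).

Third, the procedure uses $\beta$ and $Q$, but neither $W$ nor $m_0$.

**Theorem 3.** *Suppose that $\mathcal M$ satisfies Assumption 1 and that its targets lie in $\mathcal F(\infty)$. Then the two-batch procedure satisfies*

$$n^\alpha\,\mathrm{MISE}\le PS^{2\alpha}+o(1)$$

*uniformly over $\mathcal M$, where $S$ is computed from the function $W$ of the true model.*

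The lower bound requires a family of models for which $1/W$ is the Fisher information.

**Assumption 2.** There are output densities $p(y|x,t)$, for $x\in D$ and $|t|\le\delta_0$, under which the target equals $m_0(x)+t$. They are jointly measurable and absolutely continuous in $t$. The score $\partial_t\log p$ has mean zero and variance $I(x,t)$, where $I$ is continuous and $I(x,0)=1/W(x)$.

Let $\mathrm M_h$ be the model with output density $p\{y|x,h(x)\}$. For $0<\delta\le\delta_0$, let $\mathcal R_n$ be the supremum of the MISE over the models $\mathrm M_h$ with $m_0+h\in\mathcal F(\delta)$.

**Theorem 4.** *Under Assumption 2, the following hold for any sequence of sequential designs and estimators, even if they use $m_0$ and $p$.*

(i) $\liminf n^\alpha\mathcal R_n\ge PS^{2\alpha}$.

(ii) *If the designs do not use the outputs, and the average law of $X_1,\ldots,X_n$ converges weakly to $\xi$, then $\liminf n^\alpha\mathcal R_n\ge PV(\xi)^\alpha$.*

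(iii) *Let $O$ be an open set containing $\Gamma$, and let $\eta>0$. Suppose that, for all large $n$ and under each of these models, the expected fraction of inputs outside $O$ is at least $\eta$. Then the inequality in (i) is strict.*

By (iii), an efficient design cannot keep a fixed share of its runs away from $\Gamma$, although sampling only on $\Gamma$ may be inconsistent. Since $S^2$ is increasing and homogeneous of degree one in $W$, Theorems 3 and 4 combine as follows.

**Corollary 1.** *Suppose that Assumption 2 holds, and that the models $\mathrm M_h$ with $m_0+h\in\mathcal F(\delta_0)$ satisfy Assumption 1 with variance functions $1/I\{x,h(x)\}$. Taking the infimum over all sequential designs and estimators,*

$$\lim_{\delta\to0}\liminf_{n\to\infty}n^\alpha\inf\mathcal R_n=\lim_{\delta\to0}\limsup_{n\to\infty}n^\alpha\inf\mathcal R_n=PS^{2\alpha}.$$

*If $I$ does not depend on $t$, then $n^\alpha\inf\mathcal R_n\to PS^{2\alpha}$ for every $\delta\in(0,\delta_0]$.*

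In this setting, Theorem 4(ii) shows that independent sampling from $\xi$ asymptotically loses at least the fraction $\mathrm{REL}(\xi)$, whatever estimator is used.

## 3. APPLICATIONS IN NONPARAMETRIC INFERENCE

### 3.1. Inference for Mean Regression Function

Let $Y=m(X)+\sigma(X)\varepsilon$, where $\sigma$ is continuous and positive. The error $\varepsilon$ is independent of the input, with mean zero, unit variance and finite fourth moment. The sample mean satisfies Assumption 1 with $W=\sigma^2$. For normal errors, Assumption 2 holds with $I=\sigma^{-2}$ and any $\delta_0$. The minimax MISE over the whole additive Sobolev ball is then $\{P+o(1)\}(S^2/n)^\alpha$.

### 3.2. Inference for Conditional Variance Function

Let $Y=\mu(X)+m(X)^{1/2}\varepsilon$, with standard normal $\varepsilon$ and arbitrary measurable $\mu$. Take $0<\delta_0<\min m_0$. The sample variance satisfies Assumption 1 with $W=2m^2$, which is also the inverse Fisher information. Hence Corollary 1 applies.

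### 3.3. Inference for Conditional Distribution Function

Suppose that only $\mathbf 1_{Y\le y}$ is recorded, for a fixed $y$, and that the logit $m(x)$ of $F(y|x)$ is additive. If $r$ runs give $B$ successes, take $T_r=\log\{(B+1/2)/(r-B+1/2)\}$. A Taylor expansion and Hoeffding's inequality give Assumption 1 with $W=1/\{F(1-F)\}=2+2\cosh m$. This is again the inverse information, so Corollary 1 applies.

Here and in Section 3.2, suppose that the curves are twice continuously differentiable. Then $\partial_j\partial_kW$ is a positive multiple of $\mu_j'(x_j)\mu_k'(x_k)$ for $j\ne k$. By Theorem 2, there is no optimal design density once two curves have nonzero derivatives almost everywhere.

### 3.4. Inference for Quantile Regression

Let $Y=m(X)+\sigma(X)\varepsilon$ with $\sigma$ continuous and positive. Suppose that $\varepsilon$ is independent of the input, has $\tau$-quantile zero, and satisfies $E|\varepsilon|<\infty$. Suppose also that its density $p_\varepsilon$ is positive and Lipschitz near zero.

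Let $T_r$ be the $\lceil r\tau\rceil$th order statistic. It is distributed as $m(x)+\sigma(x)q(U)$, where $q$ is the quantile function of $\varepsilon$. The beta variable $U$ has mean $\tau+O(r^{-1})$, variance $\tau(1-\tau)/r+O(r^{-2})$ and fourth central moment $O(r^{-2})$. Near $\tau$,

$$q(u)=(u-\tau)/p_\varepsilon(0)+O\{(u-\tau)^2\}.$$

Since $|q(u)|\le C/\{u(1-u)\}$, values of $U$ away from $\tau$ contribute exponentially little to the first four moments. Thus Assumption 1 holds with $W=\tau(1-\tau)\sigma^2/p_\varepsilon^2(0)$.

For the asymmetric Laplace density $p_\varepsilon(y)=\tau(1-\tau)\exp\{-y(\tau-\mathbf 1_{y<0})\}$, the information is $\tau(1-\tau)/\sigma^2=1/W$. In that case the constant is sharp over the whole Sobolev ball.

## 4. NUMERICAL STUDY

Example 2 allows an exact comparison of the asymptotic criteria. Direct integration gives

$$V(f_U)=d(e-1)\Big(\frac e{e-1}\Big)^{d-1},\qquad V(f_R)=4d(\sqrt e-1)^2e^{(d-1)/2}.$$

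Both grow exponentially in $d$, whereas the optimum (4) grows quadratically. Table 1 reports the losses.

TABLE 1: Relative efficiency loss in percentages for $W(x)=\exp(x_1+\cdots+x_d)$ and $\beta=2$.

| $d$ | 1 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| $\mathrm{REL}(f_U)$ | 1.6 | 12.8 | 23.9 | 37.0 | 49.5 | 69.5 | 82.5 |
| $\mathrm{REL}(f_R)$ | 0.0 | 17.0 | 30.0 | 43.9 | 56.5 | 75.4 | 86.8 |

With one input there is little to gain from design. With three or more the gain is substantial, and the square-root rule does worse than the uniform design. These figures are large-sample limits; we make no claim about the finite-sample performance of the two-batch procedure.

## APPENDIX

We write $\oplus\varphi(x)=\sum_j\varphi_j(x_j)$.

**Proof of Theorem 1.** Put $\varphi_j=s_j^2$. Then (3) maximizes $\sum_j\int\sqrt{\varphi_j}$ over continuous $\varphi_j\ge0$ with $\oplus\varphi\le W$. Given a feasible $\varphi$, replace $\varphi_j$, successively for $j=1,\ldots,d$, by

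$$\min_{x_{-j}}\Big\{W(x)-\sum_{k\ne j}\varphi_k(x_k)\Big\}.$$

Each replacement preserves feasibility and does not decrease $\varphi_j$. The new functions are bounded by $\max W$ and inherit the modulus of continuity of $W$. A maximizer therefore exists by the Arzelà–Ascoli theorem. It is unique by strict concavity.

For any $\xi$ with $V(\xi)<\infty$, the Cauchy–Schwarz inequality gives

$$S^2\le V(\xi)\sum_j\int s_j^2g_j\le V(\xi)\int\frac{\oplus s^2}{W}\,\mathrm d\xi\le V(\xi).\tag{7}$$

We next construct a design that attains equality. The point $\varphi=0$ satisfies the constraint strictly. The Lagrange multiplier theorem for convex programs (Luenberger, 1969, Section 8.3) and the Riesz representation theorem thus give a finite measure $\kappa\ge0$ on $D$ with two properties. First, $\int(W-\oplus s^2)\,\mathrm d\kappa=0$. Second, $(s_j^2)$ maximizes

$$2\sum_j\int\sqrt{\varphi_j}-\int\oplus\varphi\,\mathrm d\kappa$$

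over all continuous $\varphi_j\ge0$.

Differentiating along the ray $(t^2s_j^2)$ at $t=1$ gives $\int W\,\mathrm d\kappa=S$. Now perturb $s_j^2$ to $s_j^2+t\psi$ with continuous $\psi\ge0$, and let $t\downarrow0$. Monotone convergence gives $\int\psi/s_j\le\int\psi\,\mathrm d\kappa_j$, where $\kappa_j$ is the $j$th marginal. Hence $1/s_j$ is integrable and $\kappa_j$ dominates the measure $\mathrm dt/s_j(t)$.

The probability measure $\mathrm d\xi^*=W\,\mathrm d\kappa/S$ therefore has $g_j\ge1/(Ss_j)$. Thus $V(\xi^*)\le S^2$, and $\xi^*$ is optimal by (7).

For any optimal $\xi$, all inequalities in (7) are equalities. The last forces $\xi(\Gamma)=1$. The first forces $s_jg_j$ to equal one constant for all $j$, almost everywhere, and $V(\xi)=S^2$ identifies this constant as $1/S$. Conversely, $g_j=1/(Ss_j)$ gives $V(\xi)=S^2$. ■

**Proof of Theorem 2.** Let $x,y\in\Gamma$, with coordinatewise maximum $x\vee y$ and minimum $z=x\wedge y$. The function $\oplus s^2$ is additive, is at most $W$, and equals $W$ at $x$ and $y$. With $u=x-z$ and $v=y-z$, it follows that

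$$0\le W(x\vee y)+W(z)-W(x)-W(y)=\int_0^1\!\!\int_0^1\sum_{j\ne k}u_jv_k\,\partial_j\partial_kW(z+au+bv)\,\mathrm da\,\mathrm db.$$

If $x$ and $y$ are not ordered, then $u$ and $v$ are nonzero and nonnegative, with disjoint supports. Under (ii) the integral is then negative, a contradiction.

For (i), cover almost all of $D$ by countably many open boxes, on each of which some fixed $\partial_j\partial_kW$ has a constant nonzero sign. Fix a box. After reflecting coordinate $j$ if necessary, the sign is negative. The displayed inequality shows that each two-dimensional $(x_j,x_k)$-section of $\Gamma$ in the box is totally ordered. Such a section meets each line $x_j+x_k=\text{constant}$ at most once, so it has area zero. Fubini's theorem completes the proof. ■

**Proof of Proposition 1.** Both densities are $1+O(\epsilon)$ uniformly, so $f/W=1+(f-1)-\epsilon\omega+O(\epsilon^2)$. Since $\int(f-1)=0$,

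$$V(f)=d\Big(1+\epsilon\int\omega\Big)+O(\epsilon^2).$$

By Kantorovich duality for a continuous cost on a cube (Kellerer, 1984), there are a minimizing coupling $\pi$ and continuous $v_j$ with $\oplus v\le\omega$ and $\sum_j\int v_j=C(\omega)$. The design measure proportional to $W\,\mathrm d\pi$ has $V=d\{1+\epsilon C(\omega)\}$, which bounds $S^2$ from above. For small $\epsilon$, the choice $s_j^2=1/d+\epsilon v_j$ is feasible in (3) and gives $S^2\ge d\{1+\epsilon C(\omega)\}+O(\epsilon^2)$. The expansion follows.

Finally, $\int\omega-C(\omega)=\int(\omega-\oplus v)\ge0$, with equality only if $\omega=\oplus v$. ■

**Proof of Theorem 3.** All bounds below are uniform over $\mathcal M$. We write $\Lambda$ for a nonrandom factor bounded by a constant times a power of $L$.

*Step 1: the estimated design.* Uniform $p_c$ in (5) gives $\hat V\le dL$, and $\sum_lG_{jl}\le L$ gives $\hat V\ge1/L$. Since $1/G_{jl}\le L^2\hat V$, we have

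$$w_j\le\Lambda,\qquad\hat f\le\Lambda,\qquad n^{1-\alpha}/\Lambda\le\hat N\le\Lambda n^{1-\alpha}.$$

The definition of $w_j$ also gives

$$\int w_j(x)\hat f(x)\,\mathrm dx_{-j}=1\quad\text{for every }x_j.\tag{8}$$

Let $\rho\ge1$ be the smallest number such that $r\operatorname{var}(T_r|x)\le\rho\hat W_c$ and $\hat W_c\le\rho W(x)$ for every cube $c$ and every $x\in c$. Truncation ensures that $\rho=O(L)$. By Chebyshev's inequality, all untruncated $\hat W_c$ lie within $1/L$ of their means, except on an event of probability $O(L^{d+2}n^{-1/4})$. Off that event, equicontinuity gives $\rho=1+o(1)$. Hence $E\rho^{1+\alpha}\to1$.

Take $p_c=\xi^*(c)$ in (5), where $\xi^*$ is optimal with marginal precision densities $g_j$. For this choice, $G_{jl}\ge\rho^{-1}\int_{J_l}g_j$. The Cauchy–Schwarz inequality gives $L^{-2}\le\int_{J_l}g_j\int_{J_l}g_j^{-1}$. Therefore

$$\hat V\le\rho S^2.\tag{9}$$

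*Step 2: the pilot.* Let $b(x)=E(T_r|x)-m(x)=O(1/r)$ and $\Delta=m-\tilde m$. The targets are uniformly bounded because $\beta>1/2$. The variance and squared truncation error of $\tilde m$ are thus $O(q_1^{-\alpha})$. By Bessel's inequality, $b$ contributes $O(r^{-2})$. Since $\nu(1+\alpha)<\alpha$, there is $\zeta>0$ such that

$$E\|\Delta\|^2+r^{-2}=O(n^{-\zeta}/r).\tag{10}$$

*Step 3: bias.* Condition on the $\sigma$-field $\mathcal G$ generated by the centre measurements and the first uniform sample. Let $\Delta_j$ be the centred $j$th component of $\Delta$, and let $k\ne0$.

Because $\int\Pi e_{-k}=0$, the contribution of $\Delta$ to the mean of the $\mathbb A_1$ term in $\hat\theta_{jk}$ is $\int\Delta_j\Pi e_{-k}$. In the $\mathbb A_2$ term, $u_{-k}$ has mean zero on every cell and $w_j\hat f$ is constant on every cube. The other components of $\Delta$ therefore drop out, and by (8) the contribution is $\int\Delta_ju_{-k}$. The two contributions sum to $\theta_{jk}-\tilde\theta_{jk}$, where $\theta_{jk}$ is the coefficient of $m$.

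Consequently $E(\hat\theta_{jk}|\mathcal G)-\theta_{jk}$ is the $k$th Fourier coefficient of $\Pi b_1+b_2-\Pi b_2$, where

$$b_1=\int b\,\mathrm dx_{-j},\qquad b_2=\int bw_j\hat f\,\mathrm dx_{-j}.$$

By (8), this function is $O(1/r)$ uniformly. The bias of $\hat\theta_0$ is also $O(1/r)$.

Next, $1-\lambda_k$ vanishes for $|k|\le L$ and is at most $|k/\hat N|^\beta$ otherwise. The part of $\|m_0\|_\beta$ at frequencies above $L$ tends to zero. Also $1/r=o(\hat N^{-\beta})$, since $\nu>\alpha/2$. Minkowski's inequality now gives

$$\|E(\hat m|\mathcal G)-m\|^2\le\{Q+o(1)\}\hat N^{-2\beta}.\tag{11}$$

*Step 4: variance.* Given $\mathcal G$, the averages $\mathbb A_1$ and $\mathbb A_2$ are independent. Parseval's identity gives $\sum_{k\in\mathbb Z}|\Pi e_k(t)|^2=L$. The $\mathbb A_1$ terms therefore contribute at most $CL(r^{-1}+\|\Delta\|^2)/q_1$ to the integrated variance. By (10), this has expectation $O(L^2/n)=o(n^{-\alpha})$.

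We have $|u_k|\le2$, and the average of $|u_k|^2$ over each cell is at most one. Moreover, $\sum_j\sum_cp_cw_j^2(c)\hat W_c=\hat V$. For each $k$, the conditional variances of the $\mathbb A_2$ terms thus sum over $j$ to at most

$$\frac1{q_2}\sum_j\int\hat fw_j^2|u_k(x_j)|^2\{\operatorname{var}(T_r|x)+(\Delta+b)^2\}\,\mathrm dx\le\frac{\rho\hat V}{rq_2}+\frac{\Lambda(\|\Delta\|^2+r^{-2})}{q_2}.$$

Multiply this bound by

$$\sum_{k\ne0}\lambda_k^2=\{K_\beta+o(1)\}\hat N,\qquad K_\beta=\frac{4\beta^2}{(\beta+1)(2\beta+1)}.$$

By (10), the second term then has expectation $O(\Lambda n^{-\alpha-\zeta})$. Together with (11), this yields

$$\mathrm{MISE}\le\{1+o(1)\}E\big[\rho\{Q\hat N^{-2\beta}+K_\beta\hat N\hat V/n\}\big]+o(n^{-\alpha}).$$

By the definition of $\hat N$, the expression in the inner braces equals $P(\hat V/n)^\alpha$. The result follows from (9) and $E\rho^{1+\alpha}\to1$. ■

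**Proof of Theorem 4.** Call continuous functions $\varphi_j\ge0$ *admissible* for the given designs if

$$\limsup_{n\to\infty}\ \sup_{m_0+h\in\mathcal F(\delta)}E_h\Big\{\frac1n\sum_{i=1}^n\frac{\oplus\varphi(X_i)}{W(X_i)}\Big\}\le1.$$

We first show that admissibility implies

$$\liminf n^\alpha\mathcal R_n\ge P\Big(\sum_j\int\sqrt{\varphi_j}\Big)^{2\alpha}.\tag{12}$$

The argument applies the van Trees method (Gill & Levit, 1995) to Pinsker's prior, with its amplitude modulated by $\varphi_j^{1/4}$.

*Step 1: reductions.* It suffices to treat $\varphi_j=a_j^4$, where the $a_j$ are real trigonometric polynomials of some fixed degree $k_0$. Indeed, we may taper $\varphi_j^{1/4}$ to zero near the endpoints, approximate it uniformly, and rescale slightly. This preserves admissibility and changes the right side of (12) arbitrarily little.

Put $A=\sum_j\int a_j^2$, which we may assume positive. Fix $Q'\in(0,Q)$ and $\zeta\in(0,1)$. Decreasing $\delta$ if necessary, assume that $I(x,t)\le(1+\zeta)/W(x)$ for $|t|\le\delta$.

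*Step 2: the prior.* Let $N$ be $N(A^2)$ computed with $Q'$ in place of $Q$. In this proof, $k$ ranges over $L<|k|<N$, and

$$\lambda_k=1-|k/N|^\beta,\qquad v_k=\frac An\,\frac{\lambda_k}{1-\lambda_k}.$$

We set $\lambda_k=0$ outside that range. For $k>0$, let $\psi_k(t)=\sqrt2\cos(2\pi kt)$ and $\psi_{-k}(t)=\sqrt2\sin(2\pi kt)$. Define $\chi_{jk}(x)=a_j(x_j)\psi_k(x_j)$.

Once $L>k_0$, these functions have mean zero, so those with different $j$ are orthogonal. They also satisfy

$$\sum_j\big(\|\chi_{jk}\|^2+\|\chi_{j,-k}\|^2\big)=2A.\tag{13}$$

Let $h=\sum_{j,k}\vartheta_{jk}\chi_{jk}$, where the $\vartheta_{jk}$ are independent centred normal variables with variances $v_k$. By (13) and a Riemann sum,

$$E\|h\|_\beta^2\le A\sum_k(|k|+k_0)^{2\beta}v_k\sim\frac{A^2}n\,\frac{2\beta N^{2\beta+1}}{(\beta+1)(2\beta+1)}=Q'.$$

Moreover, $\|h\|_\beta^2\le C\sum_{j,k}|k|^{2\beta}\vartheta_{jk}^2$ and $\max_k|k|^{2\beta}v_k=O(1/N)$. Thus $\|h\|_\beta$ is an $O(N^{-1/2})$-Lipschitz function of the standardized coefficients. Gaussian concentration shows that $\|h\|_\beta^2\le Q$, except with probability exponentially small in $N$.

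On this event, the Cauchy–Schwarz inequality gives $\|h\|_\infty\le C(L-k_0)^{1/2-\beta}\to0$. Hence $m_0+h\in\mathcal F(\delta)$ on the event, for large $n$.

To define the experiment for every $\vartheta$, generate outputs from $p(y|x,t)$ with $t$ equal to $h(x)$ truncated to $[-\delta,\delta]$. Let $\hat h$ be the projection of $\hat m-m_0$ onto the $L^2$ ball of radius $\sqrt Q$. Projection does not increase the loss on $\mathcal F(\delta)$. Since $E\|h\|^4=O(1)$, the exceptional event is negligible, and

$$\mathcal R_n\ge E\|\hat h-h\|^2-o(n^{-\alpha}).\tag{14}$$

Here and in the next step, $E$ includes the prior.

*Step 3: the information inequality.* Let $\ell_i$ be the score of $Y_i$ at $t=h(X_i)$, multiplied by $\mathbf 1_{|h(X_i)|<\delta}$. Given $\vartheta$, the past and $X_i$, it has mean zero and variance at most $(1+\zeta)/W(X_i)$. The design rule does not involve $\vartheta$, so the logarithmic derivative of the joint density in $\vartheta_{jk}$ is

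$$U_{jk}=\sum_i\ell_i\chi_{jk}(X_i)-\vartheta_{jk}/v_k.$$

For fixed data, the likelihood is bounded and absolutely continuous in $\vartheta_{jk}$. Integration by parts therefore gives

$$E\{\langle\hat h-h,\chi_{jk}\rangle U_{jk}\}=\|\chi_{jk}\|^2.$$

Put $H=(A/n)\sum_{j,k}\lambda_kU_{jk}\chi_{jk}$. By (13),

$$E\|\hat h-h\|^2\ge2E\langle\hat h-h,H\rangle-E\|H\|^2=\frac{2A^2}n\sum_k\lambda_k-E\|H\|^2.\tag{15}$$

The prior term and the $n$ martingale differences in $H$ are mutually orthogonal. With $F=\sum_k\lambda_ke_k$, we have $\sum_k\lambda_k\psi_k(t)\psi_k(u)=F(u-t)$. Hence

$$E\|H\|^2=\frac{A^2}n\sum_k\lambda_k(1-\lambda_k)+\frac{A^2}{n^2}\sum_{i,j}E\Big\{\ell_i^2a_j^2(X_{ij})\int_0^1a_j^2(u)F^2(u-X_{ij})\,\mathrm du\Big\}.$$

For each fixed $l$, the $l$th Fourier coefficient of $F^2$ is $\sum_k\lambda_k\lambda_{k-l}\sim\sum_k\lambda_k^2$. Since $a_j^2$ is a trigonometric polynomial, the inner integral equals $\{a_j^2(X_{ij})+o(1)\}\sum_k\lambda_k^2$ uniformly.

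By admissibility and the bound on the variance of $\ell_i$, the last term of $E\|H\|^2$ is at most $\{1+\zeta+o(1)\}(A^2/n)\sum_k\lambda_k^2$. The exceptional prior event is absorbed in the $o(1)$ because $\oplus\varphi/W$ is bounded. Substituting in (15) and using $\lambda_k^2\le\lambda_k$ gives

$$E\|\hat h-h\|^2\ge\{1-\zeta-o(1)\}\frac{A^2}n\sum_k\lambda_k.$$

Now $\sum_k\lambda_k\sim2\beta N/(\beta+1)$, so

$$\frac{A^2}n\sum_k\lambda_k\sim(Q'/Q)^{1-\alpha}P(A^2/n)^\alpha.$$

Using (14), and letting $\zeta\downarrow0$ and $Q'\uparrow Q$, proves (12).

*Step 4: the three assertions.* The functions $s_j^2$ are admissible for every design. This proves (i).

For (iii), compactness gives $a\in(0,1)$ such that $\oplus s^2/W\le1-a$ outside $O$. The functions $s_j^2/(1-a\eta)$ are then admissible, and (12) gives the strict inequality.

For (ii), take any continuous $\varphi_j\ge0$ and any $y>\sum_j\int\varphi_j\,\mathrm d\gamma_j$. By weak convergence, the functions $\varphi_j/y$ are admissible. Also,

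$$\frac1y\Big(\sum_j\int\sqrt{\varphi_j}\Big)^2\ge2\sum_j\int\sqrt{\varphi_j}-y.$$

By (12), it therefore suffices to show that

$$\sup_{\varphi_j}\Big\{2\int\sqrt{\varphi_j}-\int\varphi_j\,\mathrm d\gamma_j\Big\}\ge\int\frac1{g_j}.$$

For $B>0$, consider the function $\min(g_j^{-2},B^2)$, set to zero on a Lebesgue null set carrying the singular part of $\gamma_j$. For this function, the expression in braces is at least $\int\min(1/g_j,B)$. The function is a limit of continuous functions with values in $[0,B^2]$, almost everywhere with respect to both Lebesgue measure and $\gamma_j$. Dominated convergence, followed by $B\to\infty$, completes the proof. ■
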